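# A Short Proof of Almost Global Finite-time Stability for a Pose Estimator on TSE(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashkavaei, Dongare, Srinivasu and Sanyal (2026) designed a finite-time stable pose estimator (FTS-PE) that uses point cloud and velocity measurements. Their main theorem states that, for noise-free measurements of inertially fixed points, the estimation errors vanish in finite time from almost every initial condition. This paper gives a short, self-contained proof for the full range of gains and exponents in that theorem. Convergence near zero error follows from the original Lyapunov function and one axis-angle inequality. The exceptional initial conditions are handled by comparing two solutions. Near an undesired equilibrium, the Hölder terms of the observer prevent an indefinite quadratic form in the difference of two solutions from increasing. It follows that the exceptional states of the six-dimensional attitude error system form countably many Lipschitz images of subsets of $\mathbb R^5$. The proof needs no stable manifold theorem, no comparison with a Lipschitz observer, and no uniqueness of solutions.

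**Keywords:** finite-time stability, pose estimation, almost global stability, Lyapunov analysis, Hölder-continuous observer.

## 1. Introduction

A vehicle that navigates without satellite signals has to reconstruct its pose from onboard sensors. Attitude determination from vector measurements goes back to Wahba (1965). Observers built directly on the groups SO(3) and SE(3) include those of Mahony et al. (2008) and Izadi and Sanyal (2016). The topology of SO(3) obstructs global convergence of continuous designs (Bhat and Bernstein, 2000b), so one asks for convergence from all initial errors outside a set of measure zero.

Hölder-continuous correction terms can make this convergence take finite time (Bhat and Bernstein, 2000a). Such designs on SO(3) were given by Sanyal et al. (2013), Bohn and Sanyal (2014, 2016) and Hamrah et al. (2021). Hashkavaei et al. (2026) extended them to pose estimation, and their Theorem 1 asserts that the resulting FTS-PE is almost globally finite-time stable in the absence of noise. Its proof combines a Morse-Lyapunov function with four lemmas quoted from earlier papers, a two-case reaching-time estimate, and an invariance-like theorem. The almost global conclusion is then obtained by citing an equivalence of regions of attraction with a Lipschitz-continuous observer. We know of no other proof.

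The difficulty lies in that last step. The error equations cannot be linearized at their three undesired equilibria, and solutions of Hölder systems can reach a saddle in finite time and leave it again (Bhat and Bernstein, 1998). For normalized gradient flows, a change of time restores smoothness (Murray et al., 2019). The FTS-PE, however, rescales different terms by different factors.

This work proves the same theorem directly, in three steps: (1) every solution tends to one of four equilibria, and reaches zero error in finite time if that is its limit; (2) solutions that stay near an undesired equilibrium and converge to it lie on a Lipschitz graph; and (3) Gronwall's inequality carries this graph back to the initial time. Two short lemmas are needed, and both are proved in full.

The Lyapunov function in step (1) and its derivative are those of Hashkavaei et al. (2026). Comparing two solutions by an indefinite quadratic form is an idea of Smith (1980), developed into dominance theory by Forni and Sepulchre (2019). It is related to the cone arguments of stable manifold theory (McGehee, 1973). The closest antecedent is Miranda-Villatoro et al. (2018), who use it for linear systems with monotone nonsmooth feedback to project limit sets injectively into a subspace. Pulling a local null set back along the flow is also a standard step in saddle avoidance. What is added here is that the Hölder terms supply the required inequality for all positive gains, and that the pull-back survives the points where the vector field is not Lipschitz.

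Section 2 fixes notation and Section 3 gives the measurement model. Section 4 contains the two lemmas, and Section 5 states and proves the theorem. Section 6 compares the argument with the original one, and Section 7 concludes.

## 2. Mathematical Preliminaries

The Euclidean norm of a vector or matrix is written $|\cdot|$. For $u\in\mathbb R^3$, $u^\times$ is the skew-symmetric matrix with $u^\times v=u\times v$, and $\operatorname{vex}(u^\times)=u$. For $u,v\in\mathbb R^3$ and $M\in\mathbb R^{3\times3}$,

$$\operatorname{tr}(u^\times v^\times)=-2u^Tv,\qquad Mu^\times+u^\times M^T=\big((\operatorname{tr}M)u-M^Tu\big)^\times. \tag{1}$$

A pose $g\in\mathrm{SE}(3)$ and a velocity $\xi=(\Omega,\nu)\in\mathbb R^6$ are represented by

$$g=\begin{bmatrix}R&b\\0&1\end{bmatrix},\qquad \xi^\vee=\begin{bmatrix}\Omega^\times&\nu\\0&0\end{bmatrix},$$

and $(\mathrm{Ad}_g\xi)^\vee=g\xi^\vee g^{-1}$. Measure zero refers to Haar measure on SO(3) and Lebesgue measure on the Euclidean factors.

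Besides Peano's existence theorem, the inverse function theorem and Fubini's theorem, we use three textbook facts.

- **Barbalat's lemma.** A uniformly continuous, integrable function on $[0,\infty[$ tends to zero.
- **Gronwall's inequality.** If $\delta$ is $C^1$ on $[0,\tau]$ and $|\dot\delta|\le\rho|\delta|$ almost everywhere, with $\rho$ integrable, then each of $|\delta(0)|$ and $|\delta(\tau)|$ is at most $\exp(\int_0^\tau\rho)$ times the other.
- **Lipschitz images.** A Lipschitz image of a subset of $\mathbb R^5$ in a six-dimensional manifold has measure zero.

## 3. Point Cloud and Velocity Measurements

The model is the noise-free one of Hashkavaei et al. (2026). The body moves by $\dot g=g\xi^\vee$, and $\xi$ is measured. A sensor observes inertially fixed points. Their centroid is a known constant vector $\bar q$ in the inertial frame, and is measured as $\bar a$ in the body frame. Relative position vectors of the points form the columns of a known matrix $D$ of rank three, and are measured as the columns of $E$. Thus

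$$\bar q=R\bar a+b,\qquad D=RE.$$

Choose $K=\operatorname{diag}(k_1,k_2,k_3)$ with $k_1>k_2>k_3\ge1$, and set

$$W=D^T(DD^T)^{-1}K(DD^T)^{-1}D,\qquad L=DWE^T.$$

Since $DWD^T=K$, we have $L=KR$. Only this identity is used, so $D$ may also vary in time.

Given a pose estimate $\hat g$ with components $(\hat R,\hat b)$, the observer is driven by the residuals

$$s=\operatorname{vex}(L\hat R^T-\hat RL^T),\qquad y=\bar q-\hat R\bar a-\hat b.$$

## 4. Preliminary Results for Pose Estimation on SE(3)

Let $\dot{\hat g}=\hat g\hat\xi^\vee$. The pose error $h=g\hat g^{-1}$ has components $Q=R\hat R^T$ and $\chi=b-Q\hat b$. The velocity error is $\varphi=(\omega,\upsilon)=\mathrm{Ad}_{\hat g}(\xi-\hat\xi)$. Differentiating $h$ gives $\dot h=h\varphi^\vee$, that is,

$$\dot Q=Q\omega^\times,\qquad \dot\chi=Q\upsilon. \tag{2}$$

In terms of the errors,

$$s=\operatorname{vex}(KQ-Q^TK),\qquad y=\bar q-Q^T(\bar q-\chi),\qquad \dot y=\upsilon+\omega^\times(\bar q-y). \tag{3}$$

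### 4.1 The attitude potential

Define

$$U(Q)=\operatorname{tr}(K-KQ),\qquad B(Q)=\operatorname{tr}(KQ)I-Q^TK,\qquad \mu=k_2+k_3,$$

and let $\mathcal C$ be the set of the four diagonal matrices in SO(3). Facts of the following kind are well known (Koditschek, 1989; Berkane and Tayebi, 2015). The commutation argument in (b) appears, for example, in Kim et al. (2026).

**Lemma 1.**

(a) Along $\dot Q=Q\omega^\times$, we have $\dot U=s^T\omega$ and $\dot s=B\omega$.

(b) $s=0$ exactly when $Q\in\mathcal C$. At these points $B$ is diagonal and invertible, and it has a negative entry if $Q\ne I$.

(c) $U>0$ for $Q\ne I$, and $|s|^2\ge\mu U$ whenever $U\le\mu$.

**Proof.** (a) Apply (1) to $\dot U=-\operatorname{tr}(KQ\omega^\times)=-\frac12\operatorname{tr}(s^\times\omega^\times)$ and to $\dot s^\times=KQ\omega^\times+\omega^\times Q^TK$.

(b) If $s=0$, then $KQ$ is symmetric, so its square is $KQQ^TK=K^2$. Hence $KQ$ commutes with a diagonal matrix having distinct diagonal entries, and so $Q$ is diagonal. The converse is clear. On $\mathcal C$, the diagonal entries of $B$ are $k_iQ_{ii}+k_jQ_{jj}\ne0$ for $i<j$. If $Q\ne I$, two of the $Q_{ii}$ equal $-1$.

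(c) Write $Q=\exp(\theta n^\times)$ with $|n|=1$. Rodrigues' formula gives $U=\lambda(1-\cos\theta)$, where $\lambda=\operatorname{tr}K-n^TKn\ge\mu$. By (a), $s^Tn=\partial U/\partial\theta=\lambda\sin\theta$. Therefore $|s|^2\ge\lambda^2\sin^2\theta=U(2\lambda-U)$. ∎

### 4.2 The Hölder-continuous correction

For $p\in\,]1,2[$, put $\gamma=2/p-1\in\,]0,1[$ and

$$\sigma(u)=\frac{u}{(u^Tu)^{1-1/p}}=|u|^{\gamma-1}u,\qquad\sigma(0)=0.$$

For $u\ne0$, the Jacobian of $\sigma$ is $|u|^{\gamma-1}H(u)$, where $H(u)=I-(1-\gamma)uu^T/|u|^2$.

**Lemma 2.** For $u,v\in\mathbb R^3$ and $r>0$,

$$|\sigma(u)-\sigma(v)|\le2|u|^{\gamma-1}|u-v|\qquad\text{if }u\ne0, \tag{4}$$

$$(u-v)^T(\sigma(u)-\sigma(v))\ge\gamma r^{\gamma-1}|u-v|^2\qquad\text{if }|u|,|v|\le r. \tag{5}$$

**Proof.** For $u\ne0$, write $\sigma(u)-\sigma(v)=|u|^{\gamma-1}(u-v+e)$, where $e=v-|u|^{1-\gamma}\sigma(v)$. Then $|e|$ is the distance between $|v|$ and $|u|^{1-\gamma}|v|^\gamma$. The latter lies between $|u|$ and $|v|$, so $|e|\le|u-v|$, which gives (4).

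For (5), we may assume $|v|\le|u|$ and $u\ne0$. The weighted arithmetic-geometric mean inequality then gives $|e|\le(1-\gamma)|u-v|$, and (5) follows. ∎

## 5. Finite-time Stable Pose Estimation

**Theorem 1** (Hashkavaei et al., 2026). *Consider the noise-free measurements of Section 3. Let $p\in\,]1,2[$ and $\kappa,k_p,k_\omega,k_\upsilon,\alpha_1,\alpha_2>0$, and define*

$$\Psi=\omega+\alpha_1\sigma(s),\qquad \Phi=\upsilon+\omega^\times\bar q+\alpha_2\sigma(y),$$

$$w=\operatorname{vex}(L\hat R^T\omega^\times+\omega^\times\hat RL^T),\qquad v_y=\upsilon+\omega^\times(\bar q-y).$$

*Let the observer be*

$$\begin{aligned}
\dot\omega&=-k_ps-k_\omega\sigma(\Psi)-\alpha_1|s|^{\gamma-1}H(s)w,\\
\dot\upsilon&=\bar q^\times\dot\omega-k_p\kappa y-k_\upsilon\sigma(\Phi)-\alpha_2|y|^{\gamma-1}H(y)v_y,\\
\hat\xi&=\xi-\mathrm{Ad}_{\hat g^{-1}}\varphi,\qquad\dot{\hat g}=\hat g\hat\xi^\vee.
\end{aligned}\tag{6}$$

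*Then $(h,\varphi)=(I,0)$ is almost globally finite-time stable. That is, it is Lyapunov stable, and every solution starting outside a set of measure zero in $\mathrm{SE}(3)\times\mathbb R^6$ reaches it in finite time and remains there.*

Since $w=\dot s$ and $v_y=\dot y$, the terms containing $H$ in (6) are $-\alpha_1\frac{d}{dt}\sigma(s)$ and $-\alpha_2\frac{d}{dt}\sigma(y)$. As in the original analysis, they are read as these derivatives, which gives them a meaning where $s$ or $y$ vanishes. Moving them to the left and using (2) and (3) turns (6) into

$$\dot Q=Q\big(\Psi-\alpha_1\sigma(s)\big)^\times,\qquad\dot\Psi=-k_ps-k_\omega\sigma(\Psi), \tag{7}$$

$$\dot y=\Phi-\alpha_2\sigma(y)-\omega^\times y,\qquad\dot\Phi=-k_p\kappa y-k_\upsilon\sigma(\Phi). \tag{8}$$

The change of variables $(Q,\chi,\omega,\upsilon)\mapsto(Q,\Psi,y,\Phi)$ is a homeomorphism that fixes zero error. A *solution* means a $C^1$ solution of (7)–(8). The right sides are continuous, so solutions exist from every initial state. Note 1 below shows that this covers all solutions of (6) in the almost-everywhere sense. Observe that (7) does not involve $y$ or $\Phi$.

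**Proof.** Throughout, $c$ denotes constants depending only on $K$, $p$ and the gains.

*Step 1: Convergence.* The function

$$V=k_pU+\tfrac12k_p\kappa|y|^2+\tfrac12|\Psi|^2+\tfrac12|\Phi|^2$$

has compact sublevel sets and vanishes only at zero error. By Lemma 1(a), the cross terms in its derivative cancel, leaving

$$\dot V=-k_p\alpha_1|s|^{2/p}-k_p\kappa\alpha_2|y|^{2/p}-k_\omega|\Psi|^{2/p}-k_\upsilon|\Phi|^{2/p}. \tag{9}$$

Hence zero error is stable, and solutions are bounded and exist for all $t\ge0$. Along a solution, the right side of (9) is integrable and uniformly continuous, so $s,y,\Psi,\Phi\to0$ by Barbalat's lemma. Since $\mathcal C$ is finite, Lemma 1(b) shows that $Q$ converges to a point of $\mathcal C$.

On the forward invariant set $\{V\le k_p\mu\}$, Lemma 1(c) gives $|s|^2\ge\mu U$. Writing $V_1,\dots,V_4$ for the four summands of $V$, we obtain, while $V>0$,

$$-\dot V\ge k_0\sum_iV_i^{1/p}\ge k_0\sum_iV_iV^{1/p-1}=k_0V^{1/p},$$

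where

$$k_0=\min\big\{\alpha_1\mu^{1/p}k_p^{1-1/p},\ 2^{1/p}\alpha_2(k_p\kappa)^{1-1/p},\ 2^{1/p}k_\omega,\ 2^{1/p}k_\upsilon\big\}.$$

A solution that is in this set with value $V_0$ therefore reaches zero error within a further time

$$\frac{p}{(p-1)k_0}\,V_0^{1-1/p}, \tag{10}$$

and stays there. Every solution with $Q\to I$ has $V\to0$, so it enters this set.

Call a state $X=(Q,\Psi)$ *exceptional* if some solution of (7) starting there has $Q\to Q_*\in\mathcal C\setminus\{I\}$. It suffices to prove that the exceptional states have measure zero in $\mathrm{SO}(3)\times\mathbb R^3$. Indeed, $\Psi$ and $\omega$ differ by a translation for each fixed $Q$, so by Fubini's theorem the corresponding errors $(Q,\chi,\omega,\upsilon)$ then have measure zero too.

*Step 2: Two solutions near an undesired equilibrium.* Fix $Q_*\in\mathcal C\setminus\{I\}$ and put $A=B(Q_*)$. By Lemma 1(a,b) and the inverse function theorem, $x=(s,\Psi)\in\mathbb R^6$ is a smooth chart centered at $(Q_*,0)$. In this chart, $M(s)=I-A^{-1}B$ is smooth and $M(0)=0$. With the diagonal matrix $P=\operatorname{diag}(A^{-1},I)$, system (7) becomes

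$$P\dot x=\ell(x)-\begin{bmatrix}\alpha_1\sigma(s)\\k_\omega\sigma(\Psi)\end{bmatrix},\qquad
\ell(x)=\begin{bmatrix}(I-M(s))\Psi+\alpha_1M(s)\sigma(s)\\-k_ps\end{bmatrix}.$$

The product $M(s)\sigma(s)$ is $O(|s|^{1+\gamma})$, and its derivative for $s\ne0$ is $O(|s|^\gamma)$. So $\ell$ is $C^1$, and has some Lipschitz constant $\Lambda$ near $0$.

Let $x,x'$ be two solutions in a small ball $\mathcal N=\{|x|\le r\}$, and let $\delta=x-x'$. By (5),

$$\tfrac12\frac{d}{dt}\,\delta^TP\delta\le\big(\Lambda-\gamma\min\{\alpha_1,k_\omega\}\,r^{\gamma-1}\big)|\delta|^2.$$

Since $\gamma<1$, we can fix $r$ so small that the right side is nonpositive.

Suppose both solutions stay in $\mathcal N$ for $t\ge\tau$ and tend to $0$. Then $\delta^TP\delta$ is nonincreasing for $t\ge\tau$ with limit zero, so it is nonnegative at time $\tau$. By Lemma 1(b), some $P_{ii}$ is negative. If $\Pi:\mathbb R^6\to\mathbb R^5$ deletes the $i$th coordinate, it follows that $|P_{ii}|\,\delta_i(\tau)^2\le|P|\,|\Pi\delta(\tau)|^2$. The inverse chart is Lipschitz on $\mathcal N$, so the corresponding states satisfy

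$$|X(\tau)-X'(\tau)|\le c\,|\Pi x(\tau)-\Pi x'(\tau)|. \tag{11}$$

*Step 3: Back to the initial time.* Write (7) as $\dot X=f(X)$, with $X\in\mathrm{SO}(3)\times\mathbb R^3\subset\mathbb R^{12}$. We have $Q\omega^\times-Q'\omega'^\times=(Q-Q')\omega^\times+Q'(\omega-\omega')^\times$, and $s$ is bounded and linear in $Q$. Hence (4) gives, for all $X'$,

$$|f(X)-f(X')|\le c\,\rho(X)\,|X-X'|,\qquad\rho(X)=1+|\Psi|+|s|^{\gamma-1}+|\Psi|^{\gamma-1}, \tag{12}$$

whenever $s$ and $\Psi$ are nonzero at $X$. Put $\rho=\infty$ otherwise.

The function $\rho(X(t))$ is integrable on any compact interval on which the solution avoids the equilibria $s=\Psi=0$. Indeed, on such an interval $\dot\Psi=-k_ps\ne0$ at a zero of $\Psi$, and $\dot s=B\Psi\ne0$ at a zero of $s$. Near either kind of zero $t_0$, therefore, $\rho=O(|t-t_0|^{\gamma-1})$, which is integrable.

For $Q_*\in\mathcal C\setminus\{I\}$, rational $\tau\ge0$ and $m\in\mathbb N$, let $\mathcal F(Q_*,\tau,m)$ be the family of solutions of (7) that

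- tend to $(Q_*,0)$,
- lie in its ball $\mathcal N$ for all $t\ge\tau$, and
- satisfy $\int_0^\tau\rho(X(t))\,dt\le m$.

Every exceptional state is the initial value of a member of one of these families. To see this, take a solution from that state with an undesired limit. Let $T\in[0,\infty]$ be the first time at which $s=\Psi=0$. If $T$ is finite, hold the solution constant from $T$ on; the result is still a solution. Its limit is still undesired, because no solution leaves $(I,0)$, by (9) with $y=\Phi=0$. If $T=0$, take $\tau=0$. Otherwise, take a rational $\tau<T$ after which the solution stays in $\mathcal N$. The integral is then finite by the preceding paragraph.

For two members $X,X'$ of the same family, (12), Gronwall's inequality and (11) give

$$|X(0)-X'(0)|\le e^{cm}|X(\tau)-X'(\tau)|\le c\,e^{cm}\,|\Pi x(\tau)-\Pi x'(\tau)|.$$

Thus $\Pi x(\tau)\mapsto X(0)$ is a well-defined Lipschitz map from a subset of $\mathbb R^5$ onto the initial values of the family. These initial values have measure zero in the six-dimensional manifold $\mathrm{SO}(3)\times\mathbb R^3$. There are only countably many families, so the exceptional states have measure zero. ∎

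The following two notes concern the notion of solution.

**Note 1.** Suppose a locally absolutely continuous curve satisfies (6) almost everywhere, with the terms containing $H$ set to zero where they are undefined. Then $s$ is $C^1$, and (6) shows that $|s|^{\gamma-1}H(s)w$ is locally integrable. On each component of the open set $\{t:s(t)\ne0\}$, this term is the derivative of $\sigma(s)$. Off that set, $\sigma(s)=0$. Summing over components shows that the integral of the term over any compact interval equals the increment of $\sigma(s)$. The same holds for $y$. So the curve solves (7)–(8), and Theorem 1 applies to it.

**Note 2.** From a non-exceptional initial state, the solution is unique. It meets no undesired equilibrium, since it could otherwise be held there. So (12) and Gronwall's inequality give uniqueness of $X$ until it reaches $(I,0)$, where it stays. Given $X$, inequality (5) shows that $k_p\kappa|y-y'|^2+|\Phi-\Phi'|^2$ is nonincreasing for any two solutions of (8).

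## 6. Comparison with the Original Proof

The two proofs share the identity (9). After that, Hashkavaei et al. (2026) work with the set

$$\mathcal S=\{Q:\ Q_{ii}\ge0,\ \ Q_{ij}Q_{ji}\le0\text{ for }i\ne j\},$$

on which a lemma of Bohn and Sanyal (2016) gives $|s|^2\ge U$. They distinguish two cases according to whether the initial attitude error lies in $\mathcal S$.

Lemma 1(c) replaces this construction by an inequality on a sublevel set of $V$, which is automatically forward invariant and a neighborhood of zero error. This also removes a gap, because $\mathcal S$ is not a neighborhood of $I$. Indeed, the rotation by any small angle $\theta\ne0$ about $(1,1,0)/\sqrt2$ has $Q_{12}=Q_{21}=(1-\cos\theta)/2>0$.

For the almost global conclusion, the original route needs two further results. One is almost global stability of the observer with $p=1$. The other is an equivalence of its regions of attraction with those for $p>1$, for which Sanyal et al. (2013) and Bohn and Sanyal (2014) are cited. Neither is proved there for the pose observer. Steps 2 and 3 replace both by the two elementary inequalities of Lemma 2.

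## 7. Conclusion

For noise-free measurements of inertially fixed points, the FTS-PE is almost globally finite-time stable for every $p\in\,]1,2[$ and all positive gains. The proof given here is elementary, covers all solutions without assuming uniqueness, and yields the settling-time bound (10) on an explicit neighborhood of zero error. It rests on the fact that the slope of the Hölder correction grows without bound near zero. This property rules out linearization, but it also makes the correction dominate every Lipschitz term near an undesired equilibrium. The robustness to measurement noise studied by Hashkavaei et al. (2026) is a separate result and is not treated here.
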